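# Posterior Contraction in Bayesian MIDAS Penalized Regressions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Mogliani and Simoni (2021), on the posterior contraction of the in-sample prediction error in a group-sparse Gaussian regression with unknown variance. The true noise and the residual of a posterior draw are both nearly orthogonal to every sparse combination of the regressors. Their difference is such a combination, so it must be small. Because angles do not depend on scale, the variance need not be estimated or truncated, and no sieve, covering number or divergence is used. We obtain the original rate under weaker assumptions, with an exponential finite-sample bound. Parameter recovery and the out-of-sample results follow as corollaries.

*Keywords:* Bayesian MIDAS regressions, Group sparsity, Spike-and-slab prior, Unknown variance, Posterior contraction

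*JEL:* C11, C22, C53

## 1. Introduction

Mixed-data sampling (MIDAS) regressions summarize the lags of each high-frequency predictor by a few coefficients (Ghysels et al., 2007). Selecting predictors then amounts to selecting groups of coefficients. For this purpose, Mogliani and Simoni (2021; MS hereafter) use an adaptive version of the spike-and-slab Group Lasso prior of Xu and Ghosh (2015). Their main result, Theorem 4.1, concerns $T$ observations and $G$ groups, of which $s_0$ are active. It states that the posterior of the squared in-sample prediction error concentrates below a multiple of $\max\{s_0\log G,\log T\}$. The error variance is unknown, and no lower bound is placed on the eigenvalues of the design.

The proof in MS adapts Ning et al. (2020) and the general theory of Ghosal and van der Vaart (2007). It bounds the prior mass of a Kullback–Leibler neighborhood, confines the coefficients and the variance to a sieve, and constructs tests over a covering of the sieve. The resulting rate in Rényi divergence is then converted into a Euclidean rate.

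Other methods are available for related models. Jeong (2025) works directly in the Euclidean metric, but still needs a sieve, a covering, and a local test built in four cases. Jiang and Sun (2019), building on Song and Liang (2023), replace the covering by a union bound over supports. They use one test for the variance and a second for the coefficients, under an eigenvalue condition. The direct analyses of Castillo et al. (2015), Gao et al. (2020) and Li et al. (2026) keep the variance in the likelihood fixed.

In this paper we derive the theorem from two elementary lemmas. The first bounds the true density of the data by a multiple of the prior predictive density. The second says that a Gaussian vector, whatever its variance, is nearly orthogonal to all sparse combinations of the regressors. We apply the second lemma to the true noise and, by means of the first, to the residual of a posterior draw. The triangle inequality finishes the proof.

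Each ingredient has precedents. The transfer of small probabilities from the Bayesian model to the true law goes back to Barron (1988) and is developed by Kleijn (2021) as remote contiguity. Our density bound adapts the shift-and-Jensen argument of Castillo et al. (2015, Lemma 2). Pivots evaluated at posterior draws are used for model checking by Johnson (2007). Removing the variance by a ratio of norms is the principle of the $F$-test, and is used in high dimension by Baraud et al. (2009) and Belloni et al. (2011). Our contribution is to combine these ideas so that one angle bound, used twice, replaces the sieve, the covering and the separate analysis of the variance.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix, and none relies on a lemma of MS.

## 2. Bayesian MIDAS penalized regressions

### 2.1. Basic setup

With Almon lag polynomials, a MIDAS regression is linear in its coefficients:

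$$
y\mid\theta,\sigma^2\sim\mathcal N(Z\theta,\sigma^2I_T),\qquad Z\theta=\sum_{j=1}^G Z_j\theta_j. \tag{1}
$$

Here $\theta_j\in\mathbb R^{g_j}$, and the $T\times g_j$ matrix $Z_j$ holds the transformed lags of predictor $j$. As in MS, the analysis is conditional on $Z$.

We write $f_{\theta,\sigma}$ for the density in (1) and $\|\cdot\|$ for the Euclidean norm. Let

$$
S_\theta:=\{j:\theta_j\ne0\},\qquad s_\theta:=|S_\theta|,\qquad g_{\max}:=\max_j g_j,\qquad \|Z\|_o:=\max_j\|Z_j\|_{op}.
$$

### 2.2. Adaptive Group Lasso with spike-and-slab prior

The prior $\Pi$, called BMIDAS-AGL-SS in MS, first draws the independent variables

$$
\sigma^2\sim\text{Inv-Gamma}(a_1,b_1),\qquad \pi_0\sim\text{Beta}(c,d),\qquad \tau_j^2\sim\text{Gamma}\Big(\frac{g_j+1}{2},\frac{\lambda_j^2}{2}\Big),
$$

where $\lambda_j>0$ and the Gamma parameters are shape and rate. Given these variables, the groups are independent, with

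$$
\theta_j\sim(1-\pi_0)\,\mathcal N(0,\sigma^2\tau_j^2I_{g_j})+\pi_0\,\delta_0.
$$

We denote the posterior by $\Pi(\cdot\mid y)$ and the prior predictive density by $m(y):=\int f_{\theta,\sigma}(y)\,d\Pi$.

## 3. Theoretical properties

### 3.1. Assumptions

The data have density $f_0:=f_{\theta_0,\sigma_0}$, with expectation $\mathbf E_0$, and $\theta_0$ has at most $s_0$ nonzero groups, where $s_0\ge1$. Set

$$
\epsilon:=\max\Big\{\sqrt{\frac{s_0\log G}{T}},\sqrt{\frac{\log T}{T}}\Big\},\qquad \tilde s_0:=\frac{T\epsilon^2}{\log G}\ge s_0.
$$

The quantities $G,s_0,g_j,Z,\lambda_j,c,d$ may vary with $T$. The positive numbers $a_1,b_1,\underline\sigma,\overline\sigma,c_g,c_\theta,\overline C,u,c_{\pi_0}$ and $\underline d\le1$ are fixed. A *constant* is a number that depends only on these.

**Assumption 3.1.** (i) $\underline\sigma\le\sigma_0\le\overline\sigma$; (ii) $g_{\max}\le c_g\log G/\log T$; (iii) $\|\theta_0\|_\infty\le c_\theta\sqrt{\log G}$.

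**Assumption 3.2.** For every $j$, $\ \|Z\|_o/\sqrt T\le\lambda_j\le\overline C\sqrt{\log T}$.

**Assumption 3.3.** We have $d\ge\underline d$, $\ \log(G+c)\le c_{\pi_0}\log G$, and

$$
\frac{d+j-1}{c+G-j}\le\frac{j}{G^u(G-j+1)},\qquad j=1,\dots,G.
$$

These conditions hold in the setting of MS. Assumption 3.1 is their Assumption 4.1. Assumption 3.2 weakens their Assumption 4.2, dropping in particular the bounds $\|Z\|_o<\sqrt{T\log T}$ and $\lambda_j\le\overline C\sqrt{\log G}\,\|Z\|_o$.

Their Assumption 4.3 includes $d\le s_0$, which forces $s_0\ge1$. It imposes the last display for every $0<u<s_0$, and hence for $u=1/2$. We need only one value of $u$, and neither $d\le s_0$ nor their condition $a_1>1$. Finally, MS treat $d$ as fixed (their constants depend on it), so $d\ge\underline d$ is no further restriction.

All suprema below are over the pairs $(\theta_0,\sigma_0)$ with $s_{\theta_0}\le s_0$ that satisfy Assumption 3.1.

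### 3.2. In-sample asymptotic properties

**Theorem 3.1.** *Under Assumptions 3.1–3.3, there are constants $M,M_2,\epsilon_*>0$ such that, whenever $T\ge3$ and $\epsilon\le\epsilon_*$,*

$$
\sup_{\theta_0,\sigma_0}\mathbf E_0\,\Pi\Big(\|Z(\theta-\theta_0)\|^2\ge MT\epsilon^2\ \text{ or }\ s_\theta\ge M_2\tilde s_0\ \Big|\ y\Big)\le4e^{-T\epsilon^2}\le\frac4T.
$$

*In particular, the left-hand side tends to zero if $\epsilon\to0$.*

The bound remains true if $M$ or $M_2$ is increased. It therefore contains Theorem 4.1 of MS, as well as their bound on the posterior dimension (Lemma B.1.4). Their proof gives a remainder of order $1/(T\epsilon^2)$, whereas ours is exponentially small.

The proof, in Appendices A.1–A.3, compares two joint laws of the data and the parameters. Under $\mathbb P$, the data come from $f_0$ and the parameters from the posterior. Under $\mathbb Q$, the parameters come from the prior and the data from (1). Lemma A.1 gives $\mathbb P\le e^{C_1T\epsilon^2}\mathbb Q$. Under $\mathbb Q$ the residual $y-Z\theta$ is Gaussian noise given $\sigma$, and Lemma A.2 controls its direction with enough probability to absorb the factor $e^{C_1T\epsilon^2}$.

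Recovering $\theta_0$ itself requires a condition on the design. Let $\bar s:=s_0+M_2\tilde s_0$ and

$$
\tilde\phi:=\inf_{1\le s_\beta\le\bar s}\frac{\|Z\beta\|^2}{\|Z\|_o^2\,\|\beta\|^2}.
$$

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the following hold.*

*(i) If $\tilde\phi>0$, then*

$$
\sup_{\theta_0,\sigma_0}\mathbf E_0\,\Pi\Big(\|\theta-\theta_0\|^2\ge\frac{MT\epsilon^2}{\tilde\phi\,\|Z\|_o^2}\ \Big|\ y\Big)\le4e^{-T\epsilon^2}.
$$

*(ii) For a constant $M_3$,*

$$
\sup_{\theta_0,\sigma_0}\mathbf E_0\,\Pi\big(|\sigma/\sigma_0-1|>M_3\epsilon\ \big|\ y\big)\le8e^{-T\epsilon^2}.
$$

Part (i) is Theorem 4.2 of MS, with the present constants. Part (ii) is deduced from the prediction bound and plays no role in proving it.

### 3.3. Out-of-sample asymptotic properties

For a new regressor vector $z$, let $f_{0,z}$ be the $\mathcal N(z'\theta_0,\sigma_0^2)$ density, and let $\hat f_z$ be the posterior average of the $\mathcal N(z'\theta,\sigma^2)$ densities. Define

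$$
\eta_0:=\sup_{1\le s_\beta\le\bar s}\frac{T\,|z'\beta|^2}{\sum_j\|Z_j\beta_j\|^2}.
$$

**Corollary 3.2.** *Assume the conditions of Theorem 3.1 and $\tilde\phi>0$.*

*(i) For every fixed $z\ne0$,*

$$
\sup_{\theta_0,\sigma_0}\mathbf E_0\,\Pi\big(|z'(\theta-\theta_0)|^2\ge\eta_0M\epsilon^2/\tilde\phi\ \big|\ y\big)\le4e^{-T\epsilon^2}.
$$

*(ii) Let $\mathbf E_z$ integrate $z$, independently of $y$, against a law with second-moment matrix $\Sigma$. If $\epsilon\to0$ and $\rho:=T\epsilon^2\|\Sigma\|_{op}/(\tilde\phi\|Z\|_o^2)\to0$, then*

$$
\sup_{\theta_0,\sigma_0}\mathbf E_z\mathbf E_0\|\hat f_z-f_{0,z}\|_{L^1}\to0.
$$

These statements give Theorems 4.3 and 4.4 of MS, again with the present constants. The latter theorem treats block-diagonal $\Sigma$, for which $\|\Sigma\|_{op}$ is the largest operator norm of a block.

## 4. Concluding remarks

The proof of Theorem 3.1 uses only two properties of the prior: the density bound $f_0\le e^{C_1T\epsilon^2}m$ and the tail bound $\Pi(s_\theta\ge k)\le G^{-uk}$. The theorem therefore holds for any prior with these properties, with no upper bound on the tails of the slab or of the variance. For instance, the inverse Gamma law may be replaced by any fixed law whose density is bounded away from zero on $[\underline\sigma^2,2\overline\sigma^2]$. As in the theory of MS, the penalties $\lambda_j$ do not depend on $y$, so their Empirical Bayes tuning is not covered.

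## References

Baraud, Y., Giraud, C., Huet, S., 2009. Gaussian model selection with an unknown variance. *Annals of Statistics* 37, 630–672.

Barron, A.R., 1988. The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois.

Belloni, A., Chernozhukov, V., Wang, L., 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 791–806.

Castillo, I., Schmidt-Hieber, J., van der Vaart, A., 2015. Bayesian linear regression with sparse priors. *Annals of Statistics* 43, 1986–2018.

Gao, C., van der Vaart, A., Zhou, H.H., 2020. A general framework for Bayes structured linear models. *Annals of Statistics* 48, 2848–2878.

Ghosal, S., van der Vaart, A., 2007. Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* 35, 192–223.

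Ghysels, E., Sinko, A., Valkanov, R., 2007. MIDAS regressions: further results and new directions. *Econometric Reviews* 26, 53–90.

Jeong, S., 2025. $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.

Jiang, B., Sun, Q., 2019. Bayesian high-dimensional linear regression with generic spike-and-slab priors. arXiv:1912.08993.

Johnson, V.E., 2007. Bayesian model assessment using pivotal quantities. *Bayesian Analysis* 2, 719–734.

Kleijn, B.J.K., 2021. Frequentist validity of Bayesian limits. *Annals of Statistics* 49, 182–202.

Kyung, M., Gill, J., Ghosh, M., Casella, G., 2010. Penalized regression, standard errors, and Bayesian lassos. *Bayesian Analysis* 5, 369–411.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Li, H., Golub, Y., Lu, X., 2026. Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

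Mogliani, M., Simoni, A., 2021. Bayesian MIDAS penalized regressions: estimation, selection, and prediction. *Journal of Econometrics* 222, 833–860. Statement numbers refer to arXiv:1903.08025.

Ning, B., Jeong, S., Ghosal, S., 2020. Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* 26, 2353–2382.

Song, Q., Liang, F., 2023. Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics* 66, 409–442.

Xu, X., Ghosh, M., 2015. Bayesian variable selection and estimation for group lasso. *Bayesian Analysis* 10, 909–936.

## Appendix

Throughout, Assumptions 3.1–3.3 hold, $T\ge3$, and

$$
r:=T\epsilon^2=\tilde s_0\log G=\max\{s_0\log G,\log T\}\ge1.
$$

Since $g_{\max}\ge1$, Assumption 3.1(ii) forces $G\ge2$.

### A.1. Marginal prior

*The slab.* Integrate out $\tau_j^2$ using the classical identity

$$
\int_0^\infty t^{-1/2}e^{-a^2/(2t)-\lambda^2t/2}\,dt=\frac{\sqrt{2\pi}}{\lambda}e^{-\lambda a},\qquad a\ge0,\ \lambda>0.
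$$

Given $\sigma^2$ and $S_\theta$, the active groups are then independent, with densities proportional to $\exp(-\lambda_j\|\theta_j\|/\sigma)$, as in Kyung et al. (2010). Each has mean zero and expected squared norm

$$
\sigma^2g_j\,\mathbf E\tau_j^2=\sigma^2g_j(g_j+1)/\lambda_j^2. \tag{A1}
$$

*The support.* The set $S_\theta$ is independent of $\sigma^2$. It equals a given set of size $j$ with probability $w_j=B(c+G-j,d+j)/B(c,d)$, so

$$
\frac{w_j}{w_{j-1}}=\frac{d+j-1}{c+G-j}.
$$

By Assumption 3.3, the probabilities $p_j:=\Pi(s_\theta=j)=\binom Gjw_j$ satisfy $p_j\le G^{-u}p_{j-1}$. For an integer $k$, summing $p_j\le G^{-uk}p_{j-k}$ over $j\ge k$ gives

$$
\Pi(s_\theta\ge k)\le G^{-uk}. \tag{A2}
$$

Rounding up extends this to all real $k\ge0$. Taking $k=1$ shows that $w_0\ge1-2^{-u}$. Hence, with $S_0:=S_{\theta_0}$,

$$
\Pi(S_\theta=S_0)=w_0\prod_{j=1}^{|S_0|}\frac{d+j-1}{c+G-j}\ge\frac{w_0\,\underline d}{(c+G)^{s_0}}\ge(1-2^{-u})\,\underline d\,e^{-c_{\pi_0}r}. \tag{A3}
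$$

### A.2. Two lemmas

**Lemma A.1.** *There is a constant $C_1>0$ such that, if $c_g\epsilon^2\le1$, then $f_0(y)\le e^{C_1r}m(y)$ for all $y\in\mathbb R^T$.*

*Proof.* Let $g_0:=\sum_{j\in S_0}g_j$ and $\Lambda:=\sum_{j\in S_0}\lambda_j\|\theta_{0,j}\|$. Assumptions 3.1 and 3.2 give

$$
g_0\log T\le c_gr\le T,\qquad \Lambda\le s_0\overline Cc_\theta\sqrt{g_{\max}\log T\,\log G}\le\overline Cc_\theta\sqrt{c_g}\,r. \tag{A4}
$$

Fix $\sigma$. Let $\beta$ follow the prior of $\theta$ given $\sigma^2$ and $S_\theta=S_0$, and let $\psi$ be its density on the $g_0$ active coordinates. Its groups are independent and centered, so (A1), Assumption 3.2 and $g_0\le T$ yield

$$
\mathbf E\|Z\beta\|^2=\sum_{j\in S_0}\mathbf E\|Z_j\beta_j\|^2\le\sigma^2T\sum_{j\in S_0}g_j(g_j+1)\le2\sigma^2T^2g_0.
$$

Since $\mathbf E\beta=0$, it follows that

$$
\mathbf E\log f_{\theta_0+\beta/T,\sigma}(y)=\log f_{\theta_0,\sigma}(y)-\frac{\mathbf E\|Z\beta\|^2}{2\sigma^2T^2}\ge\log f_{\theta_0,\sigma}(y)-g_0.
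$$

The triangle inequality gives $\psi(\theta_0+\beta/T)\ge e^{-\Lambda/\sigma}\psi(\beta)$. Substituting $\theta=\theta_0+\beta/T$ and then applying Jensen's inequality, we get

$$
\int f_{\theta,\sigma}(y)\psi(\theta)\,d\theta\ge T^{-g_0}e^{-\Lambda/\sigma}\,\mathbf Ef_{\theta_0+\beta/T,\sigma}(y)\ge(eT)^{-g_0}e^{-\Lambda/\sigma}f_{\theta_0,\sigma}(y).
$$

If $S_0$ is empty, the integral is against the point mass at zero and this bound is trivial.

Now restrict $\sigma^2$ to $[\sigma_0^2,(1+1/T)\sigma_0^2]$. On this interval, $f_{\theta_0,\sigma}\ge(\sigma_0/\sigma)^Tf_0\ge e^{-1/2}f_0$. The interval has prior mass at least $\kappa/T$ for a constant $\kappa>0$, because the inverse Gamma density has a positive minimum on $[\underline\sigma^2,2\overline\sigma^2]$. Therefore

$$
\frac{m(y)}{f_0(y)}\ge\Pi(S_\theta=S_0)\cdot\frac{\kappa}{\sqrt e\,T}\cdot(eT)^{-g_0}\cdot e^{-\Lambda/\underline\sigma}.
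$$

By (A3), (A4) and $r\ge\log T\ge1$, each of the four factors is at least $e^{-Cr}$ for a constant $C>0$. ∎

For $k\ge1$ and $0<\delta\le1$, define the closed cone

$$
\mathcal R:=\big\{v\in\mathbb R^T:\ |v'Z\beta|\le\delta\|v\|\,\|Z\beta\|\ \text{ whenever } s_\beta\le k\big\}.
$$

**Lemma A.2.** *If $\xi\sim\mathcal N(0,\sigma^2I_T)$, then for every $\sigma>0$,*

$$
\Pr(\xi\notin\mathcal R)\le\exp\{k(\log G+g_{\max})-T\delta^2/8\}.
$$

*Proof.* Since $\mathcal R$ is a cone, we may take $\sigma=1$. The vectors $Z\beta$ with $s_\beta\le k$ lie in at most $G^k$ subspaces, one for each $\lfloor k\rfloor$-tuple of groups. If $\xi\notin\mathcal R$, then $\|P\xi\|>\delta\|\xi\|$ for the orthogonal projection $P$ onto one of them.

Fix such a projection, of rank $q\le kg_{\max}$. Markov's inequality and the chi-squared moment generating function give

$$
\Pr(\|P\xi\|>\delta\|\xi\|)\le\mathbf E\,e^{(\|P\xi\|^2-\delta^2\|\xi\|^2)/4}=\Big(\frac{2+\delta^2}{1+\delta^2}\Big)^{q/2}\Big(1+\frac{\delta^2}2\Big)^{-T/2}\le e^{q-T\delta^2/8}.
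$$

The last step uses $\log(1+x)\ge x/2$ on $[0,1]$. Summing over the subspaces proves the claim. ∎

### A.3. Proof of Theorem 3.1

Choose the constants

$$
M_2:=\frac{C_1+1}{u},\qquad L:=\sqrt{8\big[(1+c_g)(M_2+1)+C_1+1\big]},\qquad \epsilon_*:=\frac1{2L},
$$

and take $k:=(M_2+1)\tilde s_0$ and $\delta:=L\epsilon$ in the definition of $\mathcal R$. For $\epsilon\le\epsilon_*$ we have $\delta\le1/2$ and $c_g\epsilon^2\le1$, so both lemmas apply. Since $g_{\max}\le c_g\log G$, the bound in Lemma A.2 is at most $e^{-(C_1+1)r}$.

Define two laws of $(y,\theta,\sigma^2)$:

$$
d\mathbb P:=f_0(y)\,dy\;d\Pi(\theta,\sigma^2\mid y),\qquad d\mathbb Q:=m(y)\,dy\;d\Pi(\theta,\sigma^2\mid y).
$$

The expected posterior probability in the theorem is a probability under $\mathbb P$, and Lemma A.1 gives $\mathbb P\le e^{C_1r}\mathbb Q$. By Bayes' formula, $d\mathbb Q=f_{\theta,\sigma}(y)\,dy\,d\Pi(\theta,\sigma^2)$.

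Let $v_0:=y-Z\theta_0$ and $v:=y-Z\theta$. Under $\mathbb P$, the vector $v_0$ is $\mathcal N(0,\sigma_0^2I_T)$. Under $\mathbb Q$, the parameters follow the prior and, given them, $v$ is $\mathcal N(0,\sigma^2I_T)$. Consequently,

$$
\begin{aligned}
\mathbb P(s_\theta\ge M_2\tilde s_0)&\le e^{C_1r}G^{-uM_2\tilde s_0}=e^{-r}&&\text{by (A2)},\\
\mathbb P(v\notin\mathcal R)&\le e^{C_1r}\,\mathbb Q(v\notin\mathcal R)\le e^{-r}&&\text{by Lemma A.2},\\
\mathbb P(v_0\notin\mathcal R)&\le e^{-r}&&\text{by Lemma A.2},\\
\mathbb P(\|v_0\|>2\sigma_0\sqrt T)&\le e^{-T}\,\mathbf Ee^{\chi_T^2/4}=e^{-T}2^{T/2}\le e^{-r}&&\text{since } r\le T/2.
\end{aligned}
$$

Let $\mathcal E$ be the event that none of these four occurs, so that $\mathbb P(\mathcal E^c)\le4e^{-r}$. On $\mathcal E$, the vector $\theta-\theta_0$ has at most $s_0+M_2\tilde s_0\le k$ nonzero groups, and both $v_0$ and $v$ lie in $\mathcal R$. Hence $\Delta:=Z(\theta-\theta_0)=v_0-v$ satisfies

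$$
\|\Delta\|^2=v_0'\Delta-v'\Delta\le\delta\|\Delta\|\big(\|v_0\|+\|v\|\big)\le\delta\|\Delta\|\big(2\|v_0\|+\|\Delta\|\big).
$$

Since $\delta\le1/2$, it follows that

$$
\|\Delta\|\le4\delta\|v_0\|\le8\delta\sigma_0\sqrt T. \tag{A5}
$$

Thus $\|\Delta\|^2<MT\epsilon^2$ on $\mathcal E$, with $M:=65L^2\overline\sigma^2$. None of the constants depends on $(\theta_0,\sigma_0)$, so the bound is uniform. ∎

### A.4. Proof of Corollary 3.1

(i) On $\mathcal E$ we have $s_{\theta-\theta_0}\le\bar s$, and so

$$
\tilde\phi\,\|Z\|_o^2\,\|\theta-\theta_0\|^2\le\|\Delta\|^2<MT\epsilon^2. \tag{A6}
$$

(ii) Lemma 1 of Laurent and Massart (2000) states that, for $x>0$, each of the events $\chi^2_T-T\ge2\sqrt{Tx}+2x$ and $T-\chi^2_T\ge2\sqrt{Tx}$ has probability at most $e^{-x}$. Taking $x=T\delta^2/8$ and using $|\sqrt t-1|\le|t-1|$, we obtain

$$
\Pr\Big(\big|\sqrt{\chi_T^2/T}-1\big|>\delta\Big)\le2e^{-T\delta^2/8}\le2e^{-(C_1+1)r}.
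$$

Apply this to $\|v_0\|^2/\sigma_0^2$ under $\mathbb P$ and to $\|v\|^2/\sigma^2$ under $\mathbb Q$. Outside an event of $\mathbb P$-probability at most $4e^{-r}$,

$$
\big|\|v_0\|/\sqrt T-\sigma_0\big|\le\delta\sigma_0,\qquad \big|\|v\|/\sqrt T-\sigma\big|\le\delta\sigma.
$$

If $\mathcal E$ also holds, then (A5) gives

$$
|\sigma-\sigma_0|\le\delta\sigma+9\delta\sigma_0\le\tfrac12|\sigma-\sigma_0|+10\delta\sigma_0.
$$

The claim follows with $M_3:=20L$. ∎

### A.5. Proof of Corollary 3.2

(i) Put $\beta:=\theta-\theta_0$. On $\mathcal E$, the definition of $\eta_0$ and (A6) give

$$
|z'\beta|^2\le\frac{\eta_0}{T}\sum_j\|Z_j\beta_j\|^2\le\frac{\eta_0}{T}\|Z\|_o^2\|\beta\|^2<\frac{\eta_0M\epsilon^2}{\tilde\phi}.
$$

(ii) Let $\omega(t)$ be the $L^1$ distance between the $\mathcal N(0,t^2)$ and $\mathcal N(0,1)$ densities. By Scheffé's lemma, $\omega(t)\to0$ as $t\to1$. The standard normal density $\varphi$ satisfies $\int|\varphi'|\le1$. The $L^1$ distance between the $\mathcal N(z'\theta,\sigma^2)$ density and $f_{0,z}$ is therefore at most

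$$
\min\{2,\ \omega(\sigma/\sigma_0)+|z'\beta|/\sigma_0\}.
$$

On $\mathcal E$, (A6) gives $\mathbf E_z|z'\beta|\le\|\Sigma\|_{op}^{1/2}\|\beta\|\le\sqrt\rho$. By Appendix A.4, with $\mathbb P$-probability at least $1-8e^{-r}$, both $\mathcal E$ and $|\sigma/\sigma_0-1|\le M_3\epsilon$ hold. Convexity of the norm and Fubini's theorem now yield

$$
\mathbf E_z\mathbf E_0\|\hat f_z-f_{0,z}\|_{L^1}\le16e^{-r}+\sup_{t>0,\ |t-1|\le M_3\epsilon}\omega(t)+\frac{\sqrt\rho}{\underline\sigma}.
$$

The right-hand side does not depend on $(\theta_0,\sigma_0)$ and tends to zero. ∎
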